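# Robust Sparse Regression with Partially Informed Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the sample complexity of efficient robust sparse regression depends on what the adversary knows about the signal. Let $y^*=X^*\beta^*+\eta$, where $\beta^*$ is $k$-sparse, the design has an unknown well-conditioned covariance, and $\eta$ is oblivious noise. When an $\varepsilon$-fraction of the samples is corrupted, Liu and Novikov obtain error $O(\sqrt\varepsilon)$ from about $k^2$ samples and error $O(\varepsilon^{3/4})$ from about $k^4$ samples. They also give evidence that both exponents are necessary.

We let the adversary who corrupts the design know the clean design, the noise, the support of $\beta^*$ and the magnitudes of its entries, but only $b$ bits about their signs. The adversary who corrupts the labels knows everything. Under the moment assumptions of Liu and Novikov, for every fixed $t\ge1$, we achieve error $O(\varepsilon^{1-1/(2t)})$ in polynomial time from
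$$\tilde O\big((k/\varepsilon)^t+b^{2t}\big)$$
samples. Thus every exponent of $k$ is halved as long as $b\le\sqrt k$. For Gaussian designs with unknown covariance, we achieve error $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ from $\tilde O((k^2+b^4)/\varepsilon^2)$ samples. Reductions from known Statistical Query lower bounds indicate that $k+b^2$ and $k^2+b^4$ are the right orders.

## 1 Introduction

In sparse linear regression we observe $y_i^*=\langle X_i^*,\beta^*\rangle+\eta_i$ for $i\in[n]$ and wish to estimate a $k$-sparse vector $\beta^*\in\mathbb R^d$. For well-conditioned random designs, about $k\log d$ samples are enough for a polynomial-time estimator. This remains true when labels are corrupted, either by an oblivious adversary [dLN+21] or by an adaptive one [DT19, KP19].

Corrupted covariates are more expensive. With nearly linear sample size, the method of [CCM13] tolerates a fraction of outliers of roughly $1/\sqrt k$. For a constant fraction, the algorithms of [BDLS17, LSLC20, SF24] use $k^2$ samples. Statistical Query (SQ) lower bounds [DKS17, LN24] and average-case reductions [BB20] suggest that this cannot be avoided. Liu and Novikov [LN24] found a second barrier when the covariance is unknown: error $o(\sqrt\varepsilon)$ is achievable with $k^4$ samples, and SQ algorithms need about that many. More generally, they obtain error $O(\varepsilon^{1-1/(2t)})$ from $O(k^{2t}\log(d)/\varepsilon^{2t-1})$ samples.

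Their model has two adversaries, and the one who corrupts the design knows $\beta^*$. The hard instances use this knowledge, since the false covariates are aligned with the signal. But a design is often collected and stored before the response to be studied is chosen. Its errors may be arbitrary and still carry little information about the signal. This leads to our question:

*How much must the corruptions of the design know about the signal in order to force $k^2$ or $k^4$ samples?*

Randomness of the signal is a familiar resource when there are no outliers. Random supports and signs overcome the quadratic bottleneck of coherence arguments [Tro08, CP09], and random supports help with ill-conditioned designs [CMS25]. Signals chosen with limited knowledge of a clean design are studied in [GHR+12, CLTZ26]. In our setting the support is adversarial and the corrupted rows need not be incoherent. Our restriction also differs from hiding the *sample* from the adversary, which does not weaken it in general [BV25].

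### 1.1 Results

**Definition 1.1 (Regression with a $b$-informed design adversary).** Let $d\ge 2$, $1\le k\le d$ and $0\le b\le k$. Let $X^*\in\mathbb R^{n\times d}$ have iid rows from a distribution $\mathcal D$ with mean zero and covariance $\kappa^{-1}I\preceq\Sigma\preceq I$. Let $\eta\in\mathbb R^n$ be independent of $X^*$, with at least $0.01n$ entries in $[-\sigma,\sigma]$. An instance $(X,y)$ is produced in three steps.

1. The *design adversary* sees $X^*$ and $\eta$. It produces $X$ by replacing the rows in a set $B$ with $|B|\le\varepsilon n$. It also chooses a support $S$ with $|S|\le k$ and magnitudes $a_j>0$ for $j\in S$.
2. Signs $\xi\in\{\pm1\}^S$ are drawn. Conditionally on the first step, their law may be any law satisfying
$$\mathbb P(\xi_J=s)\le 2^{\,b-(1-\gamma)|J|}\qquad\text{for all }J\subseteq S,\ s\in\{\pm1\}^J.\tag{1.1}$$
We set $\beta_j^*=a_j\xi_j$ on $S$ and $\beta^*_j=0$ elsewhere.
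3. The *label adversary* sees everything. It produces $y$ from $X^*\beta^*+\eta$ by changing the entries in $B$ and at most $\varepsilon n$ others.

The parameters $\varepsilon>0$ and $\gamma\ge0$ are at most a sufficiently small constant.

For $b=k$, condition (1.1) is vacuous, so the model contains that of [LN24]. If uniform signs are drawn first and the design adversary receives an arbitrary $b'$-bit message about them, then (1.1) holds with $b=b'+\log_2(1/p)$, except with probability $p$. The parameter $\gamma$ also permits a small constant advantage in guessing each sign independently.

Throughout, constants may depend on $\kappa$ and on the parameters $t,M$ below, and $\tilde O$ hides powers of $\log(nd)$. As usual, we treat the convex programs that we use as exactly solvable in polynomial time.

#### 1.1.1 Heavy-tailed designs

**Definition 1.2.** For an integer $t\ge1$, the distribution $\mathcal D$ is *$(t,M)$-regular* if $x\sim\mathcal D$ satisfies the following:

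- $\mathbb E|\langle x,v\rangle|^3\le M^3\|v\|^3$ for all $v$;
- $\mathbb E|x_j|^{4t}\le M^{4t}$ for all $j$;
- the polynomial $M^{2t}\|v\|^{2t}-\mathbb E\langle x,v\rangle^{2t}$ is a sum of squares.

For $t=1,2$ these are the assumptions of [LN24, Theorems 1.4 and 1.7] with constant moment bounds. Sub-Gaussian distributions are regular for every $t$ [DHPT24].

**Theorem 1.3.** *Let $\mathcal D$ be $(t,M)$-regular. There is an algorithm that, given $X,y,k,\varepsilon,\sigma$, runs in time $(nd)^{O(t)}$ and has the following guarantee. If*
$$n\ge\tilde O\big((k/\varepsilon)^t+b^{2t}\big),$$
*then with probability at least $1-d^{-10}$ its output satisfies*
$$\|\hat\beta-\beta^*\|\le O\big(\sigma\varepsilon^{1-1/(2t)}\big).$$

The algorithm does not need to know $b$. There is no condition on the norm of $\beta^*$ or on the sizes of its entries.

For $b\le\sqrt k$, error $O(\sigma\varepsilon^{3/4})$ takes $\tilde O(k^2/\varepsilon^2)$ samples, compared with $\tilde O(k^4/\varepsilon^3)$ in [LN24]. Error $O(\sigma\sqrt\varepsilon)$ takes $\tilde O(k/\varepsilon)$ samples, compared with $\tilde O(k^2/\varepsilon)$. Even at $b=k$, our bound is no larger than theirs, up to logarithms.

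**Remark 1.4.** The proof also gives a counting statement. Let $n\ge\tilde O((k/\varepsilon)^t)$. With high probability over $X^*$ and $\eta$, the following holds for every corrupted design, support and choice of magnitudes: at most a $2^{-\tilde\Omega(n^{1/(2t)})}$ fraction of the sign patterns admit any successful attack on the labels. Otherwise the uniform law on those patterns would satisfy (1.1) with a value of $b$ that the proof covers.

#### 1.1.2 Nearly optimal error

For Gaussian designs we can come within a logarithmic factor of the information-theoretic error $\Theta(\sigma\varepsilon)$.

**Theorem 1.5.** *Let $\mathcal D=N(0,\Sigma)$, with $\Sigma$ unknown. There is a polynomial-time algorithm such that, if*
$$n\ge\tilde O\big((k^2+b^4)/\varepsilon^2\big),$$
*then with probability at least $1-d^{-10}$,*
$$\|\hat\beta-\beta^*\|\le O\big(\sigma\varepsilon\sqrt{\log(1/\varepsilon)}\big).$$

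For $b\le\sqrt k$, this is the sample size that the algorithm of [DKS19] uses when the support is *known*. The endpoint $b=k$ is the setting of the first question in [LN24, Section 3].

#### 1.1.3 Lower bounds

Each term in our bounds corresponds to a fully adaptive problem that the model contains.

**Proposition 1.6.** *Consider Gaussian designs with $\frac12I\preceq\Sigma\preceq I$ and $\sigma=1$, and let $b$ be an integer. Suppose an algorithm achieves error $\Delta$ with probability $0.9$ in Definition 1.1. Then, with the same $n$ and $\varepsilon$ and polynomial overhead, one can achieve error $\Delta$ with probability $0.8$ against a fully adaptive adversary in each of these problems:*

1. *$b$-sparse regression in dimension $d$;*
2. *dense regression in dimension $k$ with $\|\beta^*\|\le1$.*

*Both reductions preserve the number and the tolerance of statistical queries.*

Fix a small constant $\varepsilon$, and consider SQ algorithms with polynomially many queries, counting tolerance $n^{-1/2}$ as $n$ samples. For $d^{0.01}\le b\le\sqrt d$, the first problem requires $b^{1.99}$ samples for error $10^{-5}$, and $b^{3.99}$ samples for error $10^{-5}\sqrt\varepsilon$ [LN24, Propositions 1.10 and 1.11]. The second requires $k^{1.99}$ samples for error $c\sqrt\varepsilon$ [DKS19], and any estimator needs $\Omega(k)$ samples for small constant error. Ignoring logarithms and the dependence on $\varepsilon$, we obtain this picture.

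| Error | [LN24] | This paper | SQ lower bound |
|---|---|---|---|
| $\sqrt\varepsilon$ | $k^2$ | $k+b^2$ | $k+b^{1.99}$ |
| $\varepsilon^{3/4}$ | $k^4$ | $k^2+b^4$ | $k^{1.99}+b^{3.99}$ |
| $\varepsilon\sqrt{\log(1/\varepsilon)}$, Gaussian design | not covered | $k^2+b^4$ | $k^{1.99}+b^{3.99}$ |

## 2 Techniques

Set $\sigma=1$ and let $\delta$ be the target error. Following [PJL20, LN24], we reweight the rows and minimize a Huber loss with an $\ell_1$ penalty. The replaced rows contribute a vector
$$z=\sum_{i\in B}w_i\zeta_iX_i$$
to the gradient, and the label adversary controls the coefficients $\zeta_i\in[-2,2]$. It has $\varepsilon n$ free parameters, which is more than $k$, and it sets them after seeing $\beta^*$. We therefore cannot treat $z$ as independent of the signal.

The filter of [LN24] makes $z$ small in all $k$-sparse directions, at a cost of $k^{2t}$ samples. We can afford such a filter only at sparsity $K\approx\sqrt k+b$. This leaves two attacks.

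The first attack is to *invent* a signal. This is visible, since the invented coordinates appear in the estimate. We split the coordinates of $\hat\beta$ into blocks of size $2k$ in order of magnitude, and run a dense moment test on each block. That costs only $k^t$ samples. If a test fails, we reduce the weights and solve again. Alternation between fitting and filtering also appears in [DKK+19].

The second attack is to *hide* a part $H$ of the support by cancelling its gradient. Our main observation is that this requires guessing many signs. By duality, the filter at sparsity $K$ gives
$$zz^\top\preceq O(\delta^2)(I+A),\qquad\|A\|_\infty\le1/K,$$
where $A$ is fixed before the signs are drawn. Restricted to $S$, the rows of $A$ have norm at most $\sqrt k/K$. When $K\gg\sqrt k$, the dual Sudakov inequality shows that $o(m)$ bits describe $z$ accurately on all $m$-element subsets of $S$ at once. So $z$ cannot match $m$ unpredictable signs on its $m$ largest coordinates.

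The set $H$ is also chosen adaptively, and could consist of the coordinates whose signs agree with $z$ by chance. But then the other coordinates of $S$ are not hidden, $z$ is large on them as well, and a block test fails. Lemma A.1 makes this dichotomy precise for all $H$ and all magnitudes.

It remains to justify the block tests on all blocks simultaneously. For heavy-tailed designs the empirical moments need not be uniformly bounded, so we use a score that grows only linearly in the tail. For Gaussian designs we test the identity $\mathbb E\langle x,v\rangle^4=3(\mathbb E\langle x,v\rangle^2)^2$, an idea used for mean estimation in [KMZ22, DKK+22].

## 3 Future Work

Our proof needs $\gamma$ to be small. We do not know whether the same bounds hold for every fixed $\gamma<1$ when the covariance is unknown. Such a result would cover an adversary who predicts each sign with probability $0.99$. We also make no claim that our dependence on $\varepsilon$ is optimal, and the SQ bounds quoted above address only $t\le2$.

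## A Unpredictable Signs

In the appendices, $\sigma=1$; the general case follows by dividing $y$ by $\sigma$. For matrices and tensors, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. The vector $v_J$ is $v$ with its entries outside $J$ set to zero. We put $\Lambda=\log_2(4k)$. Unnumbered constants $C,c$ may change from line to line.

**Lemma A.1.** *For each $\theta\in(0,1)$ there is $C_\theta$ with the following property. Suppose that*
$$K\ge C_\theta(\sqrt k+b+\log d)\Lambda,\qquad\gamma\le\theta^2/8.\tag{A.1}$$
*Fix $S$, the magnitudes $a_j$, and a symmetric $A\in\mathbb R^{S\times S}$ with $\|A\|_\infty\le1/K$. Let $\xi$ satisfy (1.1). With probability at least $1-d^{-20}$, for all $\rho>0$, all $z\in\mathbb R^S$ with $zz^\top\preceq\rho^2(I+A)$, and all $H\subseteq S$,*
$$|\langle z,\beta_H^*\rangle|\le\big(37\rho+4\|z_{S\setminus H}\|+2\theta\|z\|\big)\|\beta_H^*\|.$$

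*Proof.* Partition $S$ into the classes $S_\ell=\{j:2^{\ell-1}<a_j\le2^\ell\}$, $\ell\in\mathbb Z$. At most $k$ of them are nonempty.

*The event.* For a standard Gaussian vector $g$ we have $\mathbb E\|Ag\|_\infty\le C\sqrt{k\Lambda}/K$. Let $m$ be an integer with $K/\Lambda\le m\le k$. By Fact H.1, the set $\{Aq:\|q\|\le2\}$ has an $\ell_\infty$-net $\mathcal N_m$ of radius $(m\Lambda)^{-1/2}$ with
$$\log|\mathcal N_m|\le Cmk\Lambda^2/K^2\le\theta^2m/8.$$
For $f\in\mathcal N_m$ and a class with $|S_\ell|\ge m$, let $J=J(\ell,m,f)$ consist of the $m$ indices in $S_\ell$ at which $|f_j|$ is largest. For uniform signs, Hoeffding's inequality shows that
$$|\langle f,\beta_J^*\rangle|\le\theta\,2^\ell\sqrt m\,\|f_J\|\tag{A.2}$$
fails with probability at most $2e^{-\theta^2m/2}$. This event depends only on $\xi_J$, so under (1.1) its probability grows by a factor of at most $2^{b+\gamma m}$. Hence (A.2) holds for all $(\ell,m,f)$, except with probability
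$$k^2\,2^{b+1}e^{-\theta^2K/(4\Lambda)}\le d^{-20}.$$
We work on this event, and rescale so that $\rho=1$.

*Summing over classes.* Let $r=\|\beta_H^*\|>0$, and put
$$H_\ell=H\cap S_\ell,\qquad m_\ell=|H_\ell|,\qquad r_\ell=2^\ell\sqrt{m_\ell}.$$
Then
$$\sum_\ell r_\ell^2\le4r^2,\qquad\sum_\ell r_\ell\le4\sqrt\Lambda\,r.\tag{A.3}$$
The first bound is immediate. For the second, let $\ell_0$ be the largest index with $m_\ell>0$. By Cauchy–Schwarz, the $\lceil\log_2k\rceil+1$ consecutive indices ending at $\ell_0$ contribute at most $2\sqrt\Lambda r$. The others contribute at most $2^{\ell_0}\le2r$, since $r_\ell\le2^\ell\sqrt k$.

*Classes with $m_\ell<K/\Lambda$.* Let $v$ be the restriction of $\beta_H^*$ to these classes. By (A.3), $\|v\|_1\le\sqrt{K/\Lambda}\sum_\ell r_\ell\le4\sqrt K r$. Therefore
$$|\langle z,v\rangle|\le\big(\|v\|^2+\|v\|_1^2/K\big)^{1/2}\le5r.$$

*The other classes.* Since $I+A\preceq2(I+A^2)$, we have $|\langle z,x\rangle|\le\sqrt2\,\|(x,Ax)\|$ for all $x$. By the Riesz representation theorem, $z=z^0+Aq$ with $\|z^0\|,\|q\|\le2$.

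Fix a class with $m=m_\ell\ge K/\Lambda$. Choose $f\in\mathcal N_m$ nearest to $Aq$, and let $J=J(\ell,m,f)$. On any subset of $S_\ell$ with at most $m$ elements, the Euclidean norm of $z-f$ is at most
$$e_\ell:=\|z^0_{S_\ell}\|+\Lambda^{-1/2},$$
and the norm of $\beta^*$ is at most $r_\ell$. The sets $H_\ell\setminus J$ and $J\setminus H_\ell$ have equal size, so the choice of $J$ gives $\|f_{H_\ell\setminus J}\|\le\|f_{J\setminus H_\ell}\|$. With (A.2), this yields
$$
\begin{aligned}
|\langle z,\beta^*_{H_\ell}\rangle|
&\le r_\ell\big(e_\ell+\theta\|f_J\|+2\|f_{J\setminus H_\ell}\|\big)\\
&\le r_\ell\big(4e_\ell+\theta\|z_{S_\ell}\|+2\|z_{S_\ell\setminus H}\|\big).
\end{aligned}
$$
By (A.3) and Cauchy–Schwarz, $\sum_\ell r_\ell e_\ell\le8r$. So these classes contribute at most $(32+2\theta\|z\|+4\|z_{S\setminus H}\|)r$ in total. Adding $5r$ proves the lemma. ∎

## B Filtering

The algorithm first sets to zero all entries of $X$ whose magnitude exceeds a threshold $\tau\in(0,\infty]$. Call the result $\bar X$. Let $Z$ be the result of the same operation on $X^*$, so that $\bar X_i=Z_i$ for $i\notin B$.

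Weights $w\in[0,1/n]^n$ are *admissible* if
$$\sum_{i\notin B}(1/n-w_i)\le\sum_{i\in B}(1/n-w_i).$$
Both sides are then at most $\varepsilon$. Scores $s\in\mathbb R^n_{\ge0}$ are *valid* for $w$ if $\sum_{i\notin B}w_is_i<\sum_{i\in B}w_is_i$. An *update* is the standard operation
$$w_i\leftarrow w_i\big(1-s_i/\max\{s_j:w_j>0\}\big).$$
With valid scores, an update removes more weight from $B$ than from its complement, so it preserves admissibility. It also sets a positive weight to zero, so at most $n$ updates can occur.

Let $\mathcal B_K=\{U\succeq0:\operatorname{Tr}U\le1,\ \|U\|_1\le K\}$. We use two tests, both computed from $\bar X$ and $w$. For admissible $w$, each must either return valid scores or accept, with these guarantees.

- **(T1)** If the *global test* accepts, then $\varepsilon\sum_{i\in B}w_i\bar X_i^\top U\bar X_i\le C_0^2\delta^2$ for all $U\in\mathcal B_K$.
- **(T2)** If the *block test* accepts a set $T$ with $|T|\le2k$, then $\sum_{i\in B}w_i|\langle\bar X_i,v\rangle|\le C_0\delta\|v\|$ for all $v$ supported on $T$.

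Let $h$ be the Huber function with $h(0)=0$ and derivative $\phi(x)=\max(-2,\min(x,2))$.

**Algorithm B.1.**

1. Start with $w_i=1/n$. Run the global test and update until it accepts. Call the resulting weights $w^0$.
2. Compute a minimizer $\hat\beta$ of $\sum_iw_ih(\langle\bar X_i,\beta\rangle-y_i)+\lambda\|\beta\|_1$.
3. Sort $[d]$ by decreasing $|\hat\beta_j|$, and split it into consecutive blocks $T_1,T_2,\ldots$ of size $2k$. The last block may be smaller.
4. If the block test accepts every block, output $\hat\beta$. Otherwise, update with the scores of one rejected block and return to step 2.

The weights $w^0$ do not depend on the labels, and all later weights satisfy $w\le w^0$.

**Lemma B.2.** *Assume (T1), and put $\rho=2C_0\delta$. There is a symmetric matrix $A$, determined by $X$ and $B$, with $\|A\|_\infty\le1/K$ and the following property. Every vector $z=\sum_{i\in B}w_i\zeta_i\bar X_i$ with $0\le w\le w^0$ and $|\zeta_i|\le2$ satisfies $zz^\top\preceq\rho^2(I+A)$.*

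*Proof.* Let $P=4\varepsilon\sum_{i\in B}w_i^0\bar X_i\bar X_i^\top$. Cauchy–Schwarz gives $zz^\top\preceq P$. For $U\succeq0$ of trace one, apply (T1) to $U/\max(1,\|U\|_1/K)$ to get
$$\langle P,U\rangle\le\rho^2(1+\|U\|_1/K)=\max_{\|A\|_\infty\le1/K}\rho^2\langle I+A,U\rangle.$$
By the minimax theorem, a single symmetric $A$ works for all $U$. For this $A$ we have $P\preceq\rho^2(I+A)$. ∎

## C Error of the Huber Estimator

We need four properties of the clean data.

- **(G1)** Each column of $Z$ differs from the corresponding column of $X^*$ in at most $\varepsilon n/k$ entries.
- **(G2)** $\|\frac1n\sum_i\phi(\eta_i)Z_i\|_\infty\le\delta/\sqrt k$.
- **(G3)** For all $k$-sparse unit vectors $v$ and all $\zeta\in[0,1]^n$,
$$\frac1n\sum_i\zeta_i|\langle Z_i,v\rangle|\le C_0\delta+C_0\min\Big\{\frac{\delta\|\zeta\|_1}{\varepsilon n},\ \frac{\|\zeta\|}{\sqrt n}\Big\}.$$
- **(G4)** For all unit vectors $v$ with $\|v\|_1\le\sqrt k/\delta$,
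$$\frac1n\sum_{i:|\eta_i|\le1}\min\{\langle Z_i,v\rangle^2,1\}\ge c_0.$$

**Theorem C.1.** *For all $C_0\ge1\ge c_0>0$ there are $\theta,c,C_1>0$ such that the following holds. Suppose that $\varepsilon,\delta\le c$, that (A.1) holds, and that $\lambda=2C_1\delta/\sqrt k$. Fix an outcome of step 1 of Definition 1.1 for which (G1)–(G4), (T1) and (T2) hold. Then, with probability at least $1-d^{-20}$ over the signs, Algorithm B.1 has error $O(\delta)$ for every choice of the label adversary.*

*Proof.* The matrix $A$ of Lemma B.2 is fixed before the signs are drawn. We work on the event of Lemma A.1 for its $S\times S$ submatrix. Let $w$ be the final weights, let $u=\hat\beta-\beta^*$, and assume $r:=\|u\|>0$. The constants below do not depend on $\theta$.

Let $B'$ consist of the rows outside $B$ whose label was changed or which were truncated on $S$. By (G1), $|B'|\le2\varepsilon n$. On the remaining set $G$ of rows, $y_i=\langle Z_i,\beta^*\rangle+\eta_i$. Put $\Delta_i=\phi(\langle Z_i,u\rangle-\eta_i)-\phi(-\eta_i)$. Write the gradient of the weighted Huber loss at $\hat\beta$ as $\nabla=z+f+e$, where
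$$z=\sum_{i\in B}w_i\phi(\langle\bar X_i,\hat\beta\rangle-y_i)\bar X_i,\qquad f=\sum_{i\in G}w_i\Delta_iZ_i.$$
Optimality of $\hat\beta$ gives
$$\|\nabla\|_\infty\le\lambda,\qquad\langle\nabla,u\rangle\le\lambda(\|\beta^*\|_1-\|\hat\beta\|_1)\le\lambda(2\sqrt k\,r-\|u\|_1).\tag{C.1}$$

*The term $e$.* We have $e=\frac1n\sum_i\phi(-\eta_i)Z_i+\sum_i\alpha_iZ_i$, with $|\alpha_i|\le4/n$. The sets $G$, $B$ and $B'$ contribute at most $2\varepsilon$, $2\varepsilon$ and $8\varepsilon$ to $\sum_i|\alpha_i|$. Sorting the coordinates writes any $v$ as a sum of $k$-sparse vectors whose norms total at most $\|v\|+\|v\|_1/\sqrt k$. So (G2) and (G3) give
$$|\langle e,v\rangle|\le C\delta\big(\|v\|+\|v\|_1/\sqrt k\big)\qquad\text{for all }v.\tag{C.2}$$

*The term $f$.* Let $D=\langle f,u\rangle$. Since $\phi$ is nondecreasing and $1$-Lipschitz, $D\ge\sum_{i\in G}w_i\Delta_i^2$. Applying (G3) with $\zeta_i=nw_i|\Delta_i|/4$ on $G$, and zero elsewhere, gives $\|f_S\|\le C\delta+C\min(1,\sqrt D)$. Together with (C.1) and (C.2),
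$$\|z_S\|\le\lambda\sqrt k+C\delta+C\min(1,\sqrt D).\tag{C.3}$$

*The term $z$.* Let $H=S\setminus T_1$, so that
$$u=u_{T_1}+\sum_{j\ge2}\hat\beta_{T_j}-\beta_H^*.$$
Each full block contains at least $k$ indices outside $S$, and $\hat\beta=u$ at those indices. Because the blocks are sorted,
$$\sum_{j\ge2}\|\hat\beta_{T_j}\|\le\sum_{j\ge2}\frac{\sqrt{2k}}k\|u_{T_{j-1}\setminus S}\|_1\le\frac{\sqrt2\,\|u\|_1}{\sqrt k}.$$
For the same reason $\|\hat\beta_H\|\le\|u_{T_1\setminus S}\|$, and hence $\|\beta_H^*\|\le2r$. By (T2), $\|z_{T_j}\|\le2C_0\delta$ for all $j$. In particular $\|z_{S\setminus H}\|\le2C_0\delta$. Lemmas A.1 and B.2 now give
$$|\langle z,u\rangle|\le C\delta\big(r+\|u\|_1/\sqrt k\big)+4\theta\|z_S\|r.\tag{C.4}$$

*Conclusion.* Let $C_1\ge1$ be at least the sum of the constants in (C.2) and (C.4), neither of which depends on $\lambda$. Substituting (C.1)–(C.4) into $D=\langle\nabla-z-e,u\rangle$ yields
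$$D+\delta\|u\|_1/\sqrt k\le C_2\big(\delta+\theta\min(1,\sqrt D)\big)r.\tag{C.5}$$
Choose $\theta$ and $c$ so that $C_2(\delta+\theta)\le c_0/4$ and $\varepsilon\le c_0/8$. Then $\|u\|_1\le r\sqrt k/\delta$, so (G4) applies to $u/r$.

Every summand of $D$ is nonnegative. If $|\eta_i|\le1$ and $x=\langle Z_i,u\rangle$, then
$$\Delta_ix\ge\min(x^2,|x|)\ge\min(r^2,r)\min\{(x/r)^2,1\}.$$
The weights on $G$ total at least $1-4\varepsilon$. Hence $D\ge\frac{c_0}2\min(r^2,r)$. But (C.5) gives $D\le c_0r/4$, so $r<1$. Finally, using $C_2\theta r\sqrt D\le D/2+C_2^2\theta^2r^2/2$ in (C.5),
$$\frac{c_0}2r^2\le D\le2C_2\delta r+\frac{c_0^2}{16}r^2.$$
Thus $r\le8C_2\delta/c_0$. ∎

## D Sum-of-Squares Relaxations

For $T\subseteq[d]$, let $\mathcal P(T)$ be the set of linear functionals $L$ on forms of degree $2t$ in $v=(v_j)_{j\in T}$ that are nonnegative on squares and satisfy $L(\|v\|^{2t})\le1$. It contains the evaluation at every unit vector supported on $T$. Define
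$$|x|_L=L(\langle x_T,v\rangle^{2t})^{1/(2t)},\qquad\mathcal P_K=\{L\in\mathcal P([d]):\|L(v^{\otimes2t})\|_1\le K^t\}.$$
These sets have semidefinite descriptions of size $d^{O(t)}$. The set $\mathcal P_K$ plays the role of the elastic constraints of [LN24].

For a symmetric matrix $E$, write $L[E]=L(\langle v^{\otimes t},Ev^{\otimes t}\rangle)$. This is nonnegative when $E\succeq0$. Hence, for every $Q\succ0$,
$$|L[E]|\le\|Q^{-1/2}EQ^{-1/2}\|\;L[Q].\tag{D.1}$$
Taking $Q=I$ gives $|x|_L\le\|x_T\|$. The binary form $2^{2t-1}(p^{2t}+q^{2t})-(p+q)^{2t}$ is nonnegative, and therefore a sum of squares. This gives $|x+x'|_L\le2|x|_L+2|x'|_L$.

**Lemma D.1.** *For every $U\in\mathcal B_K$ there is $L\in\mathcal P_K$ with $|x|_L^2=x^\top Ux$ for all $x$.*

*Proof.* Let $L(p)=\mathbb E\,p(g)/(2t-1)!!$, where $g\sim N(0,U)$. Then $|x|_L^{2t}=(x^\top Ux)^t$. Diagonalizing $U$ and applying Jensen's inequality gives $L(\|v\|^{2t})\le1$. Wick's formula gives $\|L(v^{\otimes2t})\|_1\le\|U\|_1^t$. ∎

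## E Heavy-tailed Designs

We prove Theorem 1.3. Set
$$\delta=\varepsilon^{1-1/(2t)},\qquad K=(n/\log d)^{1/(2t)},\qquad\tau=\sqrt K.$$
The precise condition on $n$ is
$$K\ge C_*\big(\sqrt{k/\varepsilon}+b+\log d\big)\Lambda.$$
The constant $C_*$ is chosen last, and no other constant depends on it. Since $t/2\ge1-1/(2t)$,
$$K^{-t}\le\frac{\delta}{C_*\sqrt k}.\tag{E.1}$$
"With high probability" will mean with probability at least $1-d^{-20}$.

### E.1 Truncation, noise and curvature

The entrywise moment bound gives $\mathbb E|X_{ij}^*-Z_{ij}|\le M^{4t}\tau^{1-4t}\le CK^{-t}$. So, for fixed $|\zeta_i|\le2$, Bernstein's inequality yields
$$\Big\|\frac1n\sum_i\zeta_iZ_i\Big\|_\infty\le C\Big(K^{-t}+\sqrt{\frac{\log d}n}+\frac{\tau\log d}n\Big)\le\frac{C\delta}{C_*\sqrt k},\tag{E.2}$$
both in expectation and with high probability. Conditioning on $\eta$ proves (G2).

An entry is truncated with probability at most $M^{4t}K^{-2t}$. By Chernoff's bound, with high probability every column has at most $C(nK^{-2t}+\log d)=2CnK^{-2t}$ truncated entries. Since $\delta^2\le\varepsilon$, (E.1) gives (G1).

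For (G4), let $\chi(s)=\min(s^2,1)$, which is $2$-Lipschitz. For $R\ge1$ we have $s^2\le R^2\chi(s)+|s|^3/R$. Taking $R=\max(1,2\kappa M^3)$ shows that $\mathbb E\chi(\langle X_i^*,v\rangle)\ge c$ for every unit $v$. If $\|v\|_1\le\sqrt k/\delta$, truncation changes this expectation by at most $C/C_*$. Conditionally on $\eta$, Fact H.2 and (E.2) bound the expected uniform deviation of the sum in (G4) by $C/C_*$. The bounded differences inequality gives the same bound with high probability. At least $0.01n$ indices have $|\eta_i|\le1$, so (G4) follows for large $C_*$.

### E.2 The global test

**Lemma E.1.** *With high probability, $\frac1n\sum_i|Z_i|_L^{2t}\le C_3$ for all $L\in\mathcal P_K$.*

*Proof.* We argue as in [LN24]. Each entry of $(X_i^*)^{\otimes2t}$ has second moment at most $M^{4t}$, and truncation alters it with probability at most $2tM^{4t}\tau^{-4t}$. By Cauchy–Schwarz, its mean changes by at most $C\tau^{-2t}$. Bernstein's inequality and a union bound give
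$$\Big\|\frac1n\sum_iZ_i^{\otimes2t}-\mathbb E(X_1^*)^{\otimes2t}\Big\|_\infty\le C\Big(\tau^{-2t}+\sqrt{\frac{\log d}n}+\frac{\tau^{2t}\log d}n\Big)\le CK^{-t}.$$
Pair this tensor with $L(v^{\otimes2t})$, and use $\mathbb E|X_1^*|_L^{2t}\le M^{2t}$, which follows from regularity. ∎

The global test maximizes $\sum_iw_i|\bar X_i|_L^{2t}$ over $\mathcal P_K$. If the maximum exceeds $2C_3$, it returns the scores $|\bar X_i|_L^{2t}$ of a maximizer, and Lemma E.1 shows that they are valid. Otherwise it accepts. In that case Hölder's inequality gives
$$\sum_{i\in B}w_i|\bar X_i|_L^2\le\varepsilon^{1-1/t}(2C_3)^{1/t}$$
for all $L\in\mathcal P_K$, and Lemma D.1 gives (T1).

### E.3 The block test

For $s\ge0$, let $\psi(s)=\min(\delta s^{2t},s)$. The two branches meet at $s=\delta/\varepsilon$. The function $\psi$ is nondecreasing and $2t$-Lipschitz, and
$$s\le\psi(s)+\delta/\varepsilon.\tag{E.3}$$

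**Lemma E.2.** *With high probability, $\frac1n\sum_i\psi(|Z_i|_L)\le C_4\delta$ for all $T$ with $|T|\le2k$ and all $L\in\mathcal P(T)$.*

*Proof for $t=1$.* Let $F$ be the supremum of $\frac1n\sum_i\psi(|\langle Z_i,v\rangle|)$ over $2k$-sparse unit vectors $v$. For each such $v$,
$$\mathbb E\psi(|\langle Z_i,v\rangle|)\le\delta\,\mathbb E\langle X_i^*,v\rangle^2+C\sqrt k/K\le C\delta.$$
Fact H.2 and (E.2) give $\mathbb EF\le C\delta$. Each value of $\psi$ here is at most $\sqrt{2k}\,\tau$. By Fact H.3, with high probability,
$$F\le C\delta+C\sqrt k\,\tau\log(d)/n\le C\delta.$$

Now let $L\in\mathcal P(T)$. Then $|x|_L^2=x^\top Ux$ for some $U\succeq0$ supported on $T\times T$, with $\operatorname{Tr}U\le1$. Let $g\sim N(0,U)$. Since $|\langle x,g\rangle|\ge|x|_L$ with probability at least $1/4$, and $\psi(\alpha s)\le(\alpha+\alpha^2)\psi(s)$,
$$\frac1n\sum_i\psi(|Z_i|_L)\le4\,\mathbb E_g\frac1n\sum_i\psi(|\langle Z_i,g\rangle|)\le4F\,\mathbb E(\|g\|+\|g\|^2)\le8F.$$

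*Proof for $t\ge2$.* Fix $T$, and let $x_i$ be the restriction of $X_i^*$ to $T$. By Appendix D,
$$\psi(|Z_i|_L)\le C\psi(|x_i|_L)+C\|(X_i^*-Z_i)_T\|.$$
The last norm has expectation at most
$$(2kM^{4t}\tau^{2-4t})^{1/2}\le C\sqrt k\,K^{1/2-t}\le C\delta,\tag{E.4}$$
where we used $K\ge\sqrt{k/\varepsilon}$ and $t\ge2$.

Let $\omega_i=\max(1,\|x_i\|\sqrt{\varepsilon/k})$ and $Y_i=x_i/\omega_i$. We claim that
$$\psi(|x_i|_L)\le\delta|Y_i|_L^{2t}+\delta\|x_i\|^2/k.\tag{E.5}$$
This is clear when $\omega_i=1$. Otherwise put $s=|Y_i|_L$, so that $\psi(|x_i|_L)\le\omega_is$. If $\omega_i\le\delta s^{2t-1}$, then $\omega_is\le\delta s^{2t}$. If not, then $s\le(\omega_i/\delta)^{1/(2t-1)}\le\omega_i\delta/\varepsilon$, so $\omega_is\le\delta\|x_i\|^2/k$. This proves (E.5).

Let $V_i=Y_i^{\otimes t}$ and $Q=I+\mathbb EV_iV_i^\top$, so that $L[Q]\le1+M^{2t}$. The vectors $W_i=Q^{-1/2}V_i$ satisfy $\mathbb EW_iW_i^\top\preceq I$ and $\|W_i\|^2\le(k/\varepsilon)^t\le n/\log d$. Fact H.4 gives $\mathbb E\|\frac1n\sum_iW_iW_i^\top\|\le C$. By (D.1),
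$$\mathbb E\sup_L\frac1n\sum_i|Y_i|_L^{2t}\le C.$$
Hence $F_T:=\sup_L\frac1n\sum_i\psi(|Z_i|_L)$ satisfies $\mathbb EF_T\le C\delta$. Apply Fact H.3 and take a union bound over all $T$. With high probability,
$$\max_TF_T\le C\delta+\frac{C\sqrt k\,\tau\cdot k\log d}n=C\delta+C\big(\sqrt kK^{1/2-t}\big)\big(kK^{-t}\big)\le C\delta,$$
by (E.4) and $K^t\ge k$. ∎

The block test maximizes $\sum_iw_i\psi(|\bar X_i|_L)$ over $\mathcal P(T)$. This objective is concave, because $|x|_L^{2t}$ is linear in $L$ and $y\mapsto\min(\delta y,y^{1/(2t)})$ is concave. If the maximum exceeds $2C_4\delta$, the test returns the scores $\psi(|\bar X_i|_L)$, which are valid by Lemma E.2. Otherwise it accepts, and (E.3) applied to evaluations gives (T2).

### E.4 Completing the proof

It remains to check (G3). Let $s_i=|\langle Z_i,v\rangle|$. Lemma E.2 and (E.3) give the bound involving $\|\zeta\|_1$. For the other bound, the terms with $s_i>\delta/\varepsilon$ contribute at most $C_4\delta$. The remaining terms satisfy $\frac1n\sum s_i^{2t}\le C_4$, so by Cauchy–Schwarz and Jensen's inequality they contribute at most $C\|\zeta\|/\sqrt n$.

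All the events above depend only on $X^*$ and $\eta$. We have obtained $C_0$ and $c_0$ independently of $C_*$. Take $\theta$ from Theorem C.1, and then take $C_*\ge C_\theta$ large enough. Theorem C.1 and a union bound prove the error guarantee. The algorithm solves $O(nd)$ convex programs of size $(nd)^{O(t)}$. ∎

## F Gaussian Designs

We prove Theorem 1.5. We use the relaxations with $t=2$ and do not truncate, so $Z=X^*$ and $\bar X=X$. Set
$$\delta=\varepsilon\sqrt{\log(1/\varepsilon)},\qquad K=\big(\varepsilon^2n/\log^5(nd)\big)^{1/4}.$$
The condition on $n$ is $K\ge C_*(\sqrt k+b+\log d)\Lambda$.

Let $m_j(v)=\mathbb E\langle Z_1,v\rangle^j$ and $m_j^*(v)=\frac1n\sum_i\langle Z_i,v\rangle^j$. Then $m_4=3m_2^2$, and $L(m_2^2)\le1$ by (D.1). So $|Z_1|_L^4$ is a nonnegative quartic polynomial in Gaussian variables with mean at most $3$. By Fact H.5, we can choose $R=C\log^2(1/\varepsilon)\ge1$ such that $\mathbb E(|Z_1|_L^4-R)_+\le\varepsilon$ for every $L$.

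**Lemma F.1.** *With high probability, for every $L$ in $\mathcal P_K$ or in some $\mathcal P(T)$ with $|T|\le2k$,*
$$|L(m_4^*-m_4)|\le C_5\varepsilon,\qquad\frac1n\sum_i(|Z_i|_L^4-R)_+\le C_5\varepsilon,\qquad L\big((m_2^*-m_2)^2\big)\le C_5\varepsilon^2.$$

*Proof.* Let $E=\frac1n\sum_iZ_iZ_i^\top-\Sigma$. The third quantity is at most $K^2\|E\|_\infty^2$ on $\mathcal P_K$, and at most $\|E_{TT}\|^2$ on $\mathcal P(T)$. The standard Gaussian bounds $\|E\|_\infty^2\le C\log(d)/n$ and $\max_T\|E_{TT}\|^2\le Ck\log(d)/n$ prove the third inequality.

Let $f_1(s)=s$ and $f_2(s)=(s-R)_+$. For a given class of functionals, put
$$F_j=\sup_L\Big|\frac1n\sum_if_j(|Z_i|_L^4)-\mathbb Ef_j(|Z_1|_L^4)\Big|.$$
It suffices to show that $F_1,F_2\le C\varepsilon$. Let $\pi_i$ be independent uniform signs.

*The class $\mathcal P_K$.* Take $p=30\log d$. By Khintchine's inequality and Fact H.5, each entry of $\frac1n\sum_i\pi_iZ_i^{\otimes4}$ has $L^p$ norm at most $Cp^{5/2}/\sqrt n$. Taking the maximum over $d^4$ entries costs a constant factor. Fact H.2 gives $\|F_j\|_{L^p}\le CK^2p^{5/2}/\sqrt n\le C\varepsilon$, and Markov's inequality completes this case.

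*The class $\mathcal P(T)$.* Take $p=30k\log(nd)$, so that $p^2\Lambda/n\le C\varepsilon^2$. Let $x_i$ be the restriction of $Z_i$ to $T$, and let $N=\max_i\|x_i\|$. Then $\|N\|_{L^{2p}}\le C\sqrt p$. Put $V_i=x_i^{\otimes2}$, $Q=I+\mathbb EV_iV_i^\top$ and $W_i=Q^{-1/2}V_i$. We have $L[Q]\le4$. Cauchy–Schwarz and Fact H.5 give $\|\mathbb E\|W_i\|^2W_iW_i^\top\|\le Ck^2$. By Fact H.2, (D.1) and Fact H.4,
$$\mathbb EF_j\le C\,\mathbb E\Big\|\frac1n\sum_i\pi_iW_iW_i^\top\Big\|\le C\sqrt{\frac{k^2\Lambda}n}+\frac{Cp^2\Lambda}n\le C\varepsilon.$$

For a unit vector $e$, Cauchy–Schwarz for $L$ and (D.1) give $|L(\langle x,v\rangle^3\langle e,v\rangle)|\le|x|_L^2\|x\|$. Therefore, as a function of $(x_1,\ldots,x_n)$, $F_j$ is locally Lipschitz and satisfies
$$\|\nabla F_j\|^2\le16N^2(3+F_1)/n$$
almost everywhere. Fact H.5 and Hölder's inequality now yield
$$\|F_j\|_{L^p}\le C\varepsilon+\frac{Cp}{\sqrt n}\big(3+\|F_1\|_{L^p}\big)^{1/2}.$$
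Since $p/\sqrt n\le C\varepsilon$, this gives $\|F_1\|_{L^p}\le C\varepsilon$, and then $\|F_2\|_{L^p}\le C\varepsilon$. Markov's inequality bounds each failure probability by $e^{-p}$, which permits a union bound over $T$. ∎

### F.1 The tests

Let $m_j^w(v)=\sum_iw_i\langle X_i,v\rangle^j$. Both tests maximize the linear function
$$\Gamma(L)=L\big(m_4^w-3(m_2^w)^2\big).$$
The global test maximizes over $\mathcal P_K$, and the block test over $\mathcal P(T)$.

**Lemma F.2.** *On the event of Lemma F.1, let $w$ be admissible and let $q=\sum_{i\in B}w_i|X_i|_L^4$. Then $|\Gamma(L)-q|\le q/2+C_6\varepsilon R$.*

*Proof.* Write $m_j^w=m_j^*-\mu_j+\nu_j$, where $\nu_j=\sum_{i\in B}w_i\langle X_i,v\rangle^j$ and $\mu_j=\sum_i\omega_i\langle Z_i,v\rangle^j$. Admissibility gives $0\le\omega_i\le1/n$ and $\sum_i\omega_i\le2\varepsilon$. By Lemma F.1,
$$0\le L(\mu_4)\le2\varepsilon R+C_5\varepsilon\le C\varepsilon R.$$
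Hence $|L(m_4^w-m_4)-q|\le C\varepsilon R$.

The map $P\mapsto L(P^2)^{1/2}$ is a seminorm on quadratic forms. By the triangle inequality and Cauchy–Schwarz, $L(\mu_2^2)\le2\varepsilon L(\mu_4)$ and $L(\nu_2^2)\le\varepsilon q$. So $m_2^w-m_2$ has seminorm at most $\alpha:=C\varepsilon\sqrt R+\sqrt{\varepsilon q}$, while $m_2$ has seminorm at most $1$. Since $m_4=3m_2^2$,
$$|\Gamma(L)-q|\le C\varepsilon R+3(2\alpha+\alpha^2)\le C\varepsilon R+6\sqrt{\varepsilon q}+6\varepsilon q.$$
Now use $6\sqrt{\varepsilon q}\le q/4+36\varepsilon$ and $\varepsilon\le1/24$. ∎

A test rejects if its maximum exceeds $C_7\varepsilon R$, where $C_7=C_6+2(1+C_5)$. It then returns the scores $s_i=(|X_i|_L^4-R)_+$ of a maximizer. By Lemmas F.2 and F.1,
$$\sum_{i\in B}w_is_i\ge q-\varepsilon R>C_5\varepsilon\ge\sum_{i\notin B}w_is_i,$$
so these scores are valid. If the test accepts, then $q\le C\varepsilon R$ for every $L$ in its class. Hence
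$$\sum_{i\in B}w_i|X_i|_L^2\le\sqrt{\varepsilon q}\le C\delta^2/\varepsilon.$$
Lemma D.1 gives (T1). Evaluations and Cauchy–Schwarz give (T2).

### F.2 Completing the proof

Property (G1) is trivial. For Gaussian rows, the left side of (E.2) is at most $C\sqrt{\log(d)/n}\le C\delta/(C_*\sqrt k)$, in expectation and with high probability. So (G2) and (G4) follow as in Section E.1.

For (G3), use $s\le R^{1/4}+(s^4-R)_+$, the bound $R^{1/4}\le C\delta/\varepsilon$, and Lemma F.1. This gives the bound involving $\|\zeta\|_1$. The other bound follows from Cauchy–Schwarz and $m_4^*(v)\le C$. Choosing $C_*$ large and applying Theorem C.1 proves Theorem 1.5. ∎

## G Lower Bounds

*Proof of Proposition 1.6.* If $|S|\le b$, every law of the signs satisfies (1.1). So the first problem is a special case of Definition 1.1.

For the second problem, let $(X,y)$ be an instance with parameter $v\in\mathbb R^k$, where $\|v\|\le1$. Draw $g\sim N(0,100I_k)$, replace $y$ by $y+Xg$, and append $d-k$ independent standard Gaussian columns to $X$. Run the given algorithm, keep the first $k$ coordinates of its output, and subtract $g$.

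Put $\beta=v+g$, so that the new labels are $y+X(\beta-v)$. Suppose that $\beta$ were instead drawn from $N(0,100I_k)$, independently of the original instance. Its signs would then be uniform given its magnitudes, the noise and both designs. The input would be an instance of Definition 1.1 with $b=0$, and the algorithm would estimate $\beta$ to error $\Delta$ with probability $0.9$. The total variation distance between $N(v,100I_k)$ and $N(0,100I_k)$ is at most $1/20$. So the actual success probability is at least $0.85$.

For fixed $g$, averaging over the appended coordinates turns each statistical query to the new distribution into one query to the original distribution, with the same tolerance. ∎

## H Concentration Bounds

**Fact H.1 (Dual Sudakov inequality [LT91, Section 3.3]).** Let $N$ be a seminorm on $\mathbb R^k$ and let $g$ be standard Gaussian. The Euclidean unit ball can be covered by $\exp(C(\mathbb EN(g)/r)^2)$ balls of $N$-radius $r$.

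**Fact H.2 (Symmetrization and contraction [LT91, Lemma 6.3 and Theorem 4.12]).** Let $x_i$ be independent, let $\pi_i$ be independent uniform signs, and let $f$ be $1$-Lipschitz with $f(0)=0$. For a separable class $\mathcal G$ of real functions and $p\ge1$,
$$\Big\|\sup_{g\in\mathcal G}\Big|\sum_i\big(f(g(x_i))-\mathbb Ef(g(x_i))\big)\Big|\Big\|_{L^p}\le4\Big\|\sup_{g\in\mathcal G}\Big|\sum_i\pi_ig(x_i)\Big|\Big\|_{L^p}.$$

**Fact H.3 (Nonnegative processes; a consequence of [BLM13, Theorem 6.12]).** Let $F=\sup_g\sum_ig(x_i)$, where the $x_i$ are independent and $g$ ranges over a separable class of $[0,a]$-valued functions. Then $\mathbb P(F>2\mathbb EF+as)\le e^{-s}$ for all $s>0$.

**Fact H.4 ([Tro16]).** For independent, centered, symmetric $N\times N$ random matrices $E_i$,
$$\mathbb E\Big\|\sum_iE_i\Big\|\le C\sqrt{\log(2N)}\,\Big\|\sum_i\mathbb EE_i^2\Big\|^{1/2}+C\log(2N)\Big(\mathbb E\max_i\|E_i\|^2\Big)^{1/2}.$$

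**Fact H.5 (Gaussian moment inequalities [LT91, Section 3.2], [Pis86]).** Let $x$ be centered Gaussian with covariance at most $I$, and let $p\ge2$. Every polynomial $P$ of degree $q$ satisfies $\|P(x)\|_{L^p}\le C_qp^{q/2}\|P(x)\|_{L^1}$. Every integrable, locally Lipschitz function $F$ satisfies
$$\|F(x)-\mathbb EF(x)\|_{L^p}\le C\sqrt p\,\big\|\,\|\nabla F(x)\|\,\big\|_{L^p}.$$
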